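\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Particle Complexity and Achievable Rates of the Mode Rotation Model for Space-Division Multiplexing at Large Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters are analyzed for the correlated rotation-and-additive noise (CRAN) model with $S$ strongly coupled spatial modes, Gaussian inputs, white additive noise, and a known initial state. The dispersion, then $S$, and then the number of coherence times per sequence tend to infinity at a fixed rotation strength $\rho\in(0,1)$. To reproduce the gap between the information rate and $\log(1+\SNR)$, a causal and properly weighted particle filter needs $(1+\rho)^{(2-o(1))S^2}$ particles, whatever its proposals and resampling rule. A bootstrap filter attains this exponent. With $e^{o(S^2)}$ particles, the smallest possible computed gap is exactly $2+\rho$ times the true gap. In contrast, a linear tracker attains the true gap with $\mathcal{O}(S^3)$ operations per symbol.
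\end{abstract}

\section{Introduction}
Particle filters are a standard tool to compute achievable rates of channels with hidden states~\cite{dauwels}, including nonlinear optical fibers~\cite{gk2020,gk2021}. For space-division multiplexing (SDM), Garc\'ia-G\'omez and Kramer~\cite{gksdm} derived a correlated rotation-and-additive noise (CRAN) model whose unitary rotation is driven by $4S^2$ real Gauss-Markov processes. Their filter gains 0.5 bits/s/Hz/channel for $S=2$ spatial modes. They report that complexity prevents treating large $S$, and they ask for faster calculations and simpler receivers.

Importance sampling is known to be costly in high dimensions~\cite{chatterjee}. The collapse results for particle filters in~\cite{bengtsson,snyder} apply when one update carries much information, and~\cite{surace} studies how quickly weights decay in continuous time. Nonlinear mode rotations are slow, however. One symbol reveals little, and a filter can steer and resample its particles many times per coherence time. The papers~\cite{maddison,naesseth,le,bayer} interpret expected log-likelihood estimates as variational bounds and identify ignoring future observations as a source of looseness. The closest converse that we know of is in~\cite{golowich}: on worst-case models with $n$ steps, every filter without look-ahead needs order $\log n/\log\log n$ particles. That paper also gives sufficient numbers of particles.

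We determine how far particle filtering can be improved for the CRAN model. The model is taken to be the true channel, with Gaussian inputs, white additive noise, and a known initial state, and we study the limit of large dispersion. Theorem~\ref{th:converse} bounds the rate lost by any properly weighted filter with $K$ particles and limited look-ahead. Theorems~\ref{th:tracker} and~\ref{th:bootstrap} give constructions. For causal filters, many modes, and long sequences, the bounds meet at both ends:
\begin{itemize}
\item the number of particles needed to reproduce the gap to $\log(1+\SNR)$ is $(1+\rho)^{(2+o(1))S^2}$;
\item with $e^{o(S^2)}$ particles, the best filter multiplies this gap by $2+\rho$, and one particle suffices to do so.
\end{itemize}
The constant $\rho$ is defined in~\eqref{eq:rho} and is about $0.9$ for the link in~\cite{gksdm}. The reason for the converse is that a path drawn from the posterior is correlated with future outputs, whereas choosing among $K$ stored paths reveals at most $\log K$ nats about these outputs. A Kalman-type tracker does not weight paths and avoids the loss. Related Gaussian receivers for phase noise appear in~\cite{jaeger}.

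\emph{Notation:} Logarithms are natural, $[x]^+=\max(x,0)$, $Y_k^m=(Y_k,\ldots,Y_m)$, and $Y^m=Y_1^m$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|A\|=(\E|A|^2)^{1/2}$, and $D(\cdot\|\cdot)$ for informational divergence.

\section{SDM-CRAN Model and Particle Filters}
\subsection{Channel}
The model for strong coupling is~\cite[Sec.~V]{gksdm}
\begin{equation}
Y_m=\exp\left(j\mathbf{J}(\Theta_m)\right)X_m+Z_m,\qquad m=1,\ldots,n
\label{eq:model}
\end{equation}
where $X_m,Z_m\in\mathbb{C}^{2S}$ have independent circularly-symmetric Gaussian entries with variances $\SNR$ and $1$, respectively. Both sequences are white, so we omit the three-tap noise whitening of~\cite{gksdm}.

The Hermitian matrix in~\cite{gksdm} has the form $\mathbf{J}=\boldsymbol{\Phi}+\tr(\boldsymbol{\Phi})\mathbf{I}$. The entries of $\boldsymbol{\Phi}$ on and above the diagonal are independent Gauss-Markov processes with memory $\mu\ge1$. For Gaussian inputs and large dispersion, their common autocovariance is a sum of triangles~\cite{dar,gksdm}. It equals $r[0](1-|\ell|/L)$ for $|\ell|\le\mu$, where
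\begin{equation}
r[0]=(\gamma\kappa\mathcal{P}\mathcal{L})^2\sum_{c\ne0}L_c^{-1},\qquad
L=\frac{\sum_{c\ne0}L_c^{-1}}{\sum_{c\ne0}L_c^{-2}},\qquad
L_c=\frac{|\beta_2\Omega_c|\mathcal{L}}{T}.
\label{eq:physical}
\end{equation}
Here $\gamma\kappa$ is the nonlinear coefficient, $\mathcal{P}$ the power per channel, $\mathcal{L}$ the fiber length, $\beta_2$ the dispersion coefficient, $T$ the symbol period, and $\Omega_c$ the angular frequency offset of interferer $c$. We call $L$ the coherence time.

Let $d=4S^2$, and let $\mathbf{E}_1,\ldots,\mathbf{E}_d$ be an orthonormal basis of the Hermitian matrices with $\mathbf{E}_d=\mathbf{I}/\sqrt{2S}$. With $\lambda=2L\,\SNR\,r[0]$, we have
\begin{equation}
\mathbf{J}(\theta)=\sum_{i=1}^d\sqrt{\frac{\lambda_i}{2L\,\SNR}}\;\theta_i\mathbf{E}_i,\qquad
\lambda_1=\cdots=\lambda_{d-1}=\lambda,\quad\lambda_d=(2S+1)^2\lambda .
\end{equation}
The last coordinate is the common phase. The $d$ coordinates of $\Theta_m$ are independent and stationary with unit variance, and they are independent of the inputs and noise. The Yule-Walker equations give
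\begin{equation}
\Theta_m=\Theta_{m-1}-\frac{\Theta_{m-1}+\Theta_{m-\mu}}{2L-\mu+1}+\sigma W_m,\qquad
\sigma^2=\frac2L\cdot\frac{2L-\mu}{2L-\mu+1}
\label{eq:ar}
\end{equation}
with independent standard Gaussian vectors $W_m$. Define
\begin{equation}
\omega=\sqrt{1+2\lambda},\qquad \rho=\frac{\omega-1}{\omega+1}
\label{eq:rho}
\end{equation}
and define $\omega_i,\rho_i$ in the same way from $\lambda_i$.

\emph{Large Dispersion:} by~\eqref{eq:physical}, letting $|\beta_2|\to\infty$ at fixed power, distance, and noise means $L\to\infty$ at fixed $\lambda>0$. We take $n=HL$ with integers $H$ and $L$. The symbol $\mathcal{O}(L^{-k})$ refers to this limit with all other parameters fixed, and is uniform in $m\le n$.

\subsection{Rates}
The initial state is known to the receiver. Let $V=(X^n,\Theta_{1-\mu}^0)$, $Y=Y^n$, and $\Theta=\Theta^n$. \emph{All densities below are conditioned on $V$.} The output has independent Gaussian entries, also when $\Theta_{1-\mu}^n$ is given, because the rotations are unitary. An estimate $\hat q$ of the likelihood $p(Y)$ therefore yields the rate
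\begin{equation}
\frac{h(Y)+\E\log\hat q}{2Sn}=\log(1+\SNR)-\frac{\Pi}{2SL},\qquad
\Pi=\frac1H\,\E\log\frac{p(Y|\Theta)}{\hat q}
\label{eq:rate}
\end{equation}
in nats per symbol and complex channel. We call $\Pi$ the \emph{penalty}. The exact value $\hat q=p(Y)$ gives the information rate, and we write $\Pi^*$ for its penalty.

\subsection{Particle Filters}
A \emph{$K$-particle filter with look-ahead $\ell$} uses $(V,Y)$ and independent randomness $U$. It outputs paths $\vartheta^{(1)},\ldots,\vartheta^{(K)}$ of length $n$, weights $w_k\ge0$, and $\hat q=\sum_kw_k$. We require only two properties.
\begin{itemize}
\item[(F1)] \emph{Proper weighting:} for all measurable $f\ge0$,
\[
\E\Big[\sum\nolimits_k w_kf(\vartheta^{(k)})\,\Big|\,V,Y\Big]=\int f(\theta)\,p(\theta,Y)\,\mathrm{d}\theta .
\]
\item[(F2)] \emph{Bounded lists:} for each $m$, the length-$m$ prefixes of the output paths lie in a list of at most $K$ prefixes that is a function of $(V,Y^{\min(m+\ell,n)},U)$.
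\end{itemize}
The filter is \emph{causal} if $\ell=0$. Property (F1) and Jensen's inequality give $\Pi\ge\Pi^*$, so that~\eqref{eq:rate} is a lower bound on the information rate.

The filter used in~\cite{gk2020,gk2021,gksdm} is causal: $\hat q$ is the product of its normalization constants, and the list consists of the particles at time $m$. The definition also permits arbitrary proposals, auxiliary weights, and unbiased resampling at adaptive times. Look-ahead permits revising the last $\ell$ states of each particle. Algorithms that integrate states out analytically, or that move particles without reweighting, are not covered.

\section{Linearized Model}
Let $P$ be the law of $(V,\Theta,Y)$. Set $a=1-1/L$ and write~\eqref{eq:ar} as $\Theta_m=a\Theta_{m-1}+\varepsilon_m(\Theta)+\sigma W_m$, where
\begin{equation}
|\varepsilon_m(\theta)|\le\mathcal{O}(L^{-2})|\theta_{m-1}|+\mathcal{O}(L^{-1})|\theta_{m-1}-\theta_{m-\mu}| .
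\label{eq:eps}
\end{equation}
In particular, $\|\varepsilon_m(\Theta)\|=\mathcal{O}(L^{-3/2})$.

View $\tilde Y_m=\sqrt2(Y_m-X_m)$ and $\tilde Z_m=\sqrt2Z_m$ as real vectors, and define the real matrix $\mathbf{C}_m$ by $\mathbf{C}_m\theta=\sqrt2\,j\mathbf{J}(\theta)X_m$. The matrices $\mathbf{F}_m=\mathbf{C}_m^T\mathbf{C}_m$ are independent and satisfy
\begin{equation}
\E\,\mathbf{F}_m=\diag(\lambda_i)/L,\qquad\|\mathbf{F}_m\|=\mathcal{O}(L^{-1}).
\label{eq:F}
\end{equation}
Let $P^0$ be the law under which $V$ is unchanged and
\begin{equation}
\Theta_m=a\Theta_{m-1}+\sqrt{1-a^2}\,W_m,\qquad \tilde Y_m=\mathbf{C}_m\Theta_m+\tilde Z_m .
\end{equation}
This model is Gaussian given $V$. We mark its densities and moments with a superscript $0$.

\begin{lemma}\label{le:close}
We have $\Delta:=D(P\|P^0)=\mathcal{O}(L^{-1})$.
\end{lemma}
\begin{proof}
Use the chain rule. The transition means differ by $\varepsilon_m(\Theta)$, and the variances are of order $1/L$ with ratio $1+\mathcal{O}(L^{-1})$. Each transition thus contributes $\mathcal{O}(L^{-2})$. Each output contributes $\|(e^{j\mathbf{J}}-\mathbf{I}-j\mathbf{J})X_m\|^2=\mathcal{O}(L^{-2})$. There are $HL$ terms of each kind.
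\end{proof}

By Pinsker's inequality, the variational distance between $P$ and $P^0$ vanishes. Hence the ratio of corresponding marginal densities tends to $1$ in probability.

\begin{lemma}\label{le:cov}
Let $m\le m'\le k\le n$ and $(m,m',k)/L\to(u,u',t)$. Then $\Cov^0(\Theta_m,\Theta_{m'}|V,Y^k)$ converges in probability to $\diag(G^{(i)}_t(u,u'))$, where
\begin{equation}
G^{(i)}_t(u,u')=\frac{2\sinh(\omega_iu)\left(e^{\omega_i(t-u')}+\rho_ie^{-\omega_i(t-u')}\right)}{\omega_i\left(e^{\omega_it}+\rho_ie^{-\omega_it}\right)} .
\label{eq:green}
\end{equation}
\end{lemma}
\begin{proof}
Write $\Theta_m=a^m\Theta_0+\mathbf{T}_mW^n$, where $\mathbf{T}_m\mathbf{T}_m^T\preceq\mathbf{I}$. The covariance is
\[
\mathbf{T}_m\Big(\mathbf{I}+\sum\nolimits_{l\le k}\mathbf{T}_l^T\mathbf{F}_l\mathbf{T}_l\Big)^{-1}\mathbf{T}_{m'}^T .
\]
Replace each $\mathbf{F}_l$ by its mean. By independence, the mean-square change of the sum is at most $\sum_l\|\mathbf{F}_l\|^2=\mathcal{O}(L^{-1})$. The inverse changes by no more, since both inverses are contractions.

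The coordinates now decouple. For coordinate $i$, the precision matrix multiplied by $1-a^2$ acts as
\[
\phi_l\mapsto\left(1+a^2+(1-a^2)\lambda_i/L\right)\phi_l-a\phi_{l-1}-a\phi_{l+1}
\]
with $\phi_0=0$ and $\phi_{k+1}=a\phi_k$. The characteristic roots are $z^{\pm1}$ with $\log z=\omega_i/L+\mathcal{O}(L^{-2})$. Solving the recurrence gives the covariance
\[
\frac{1-a^2}{a(z-z^{-1})}\cdot\frac{(z^m-z^{-m})(z^{k-m'}+\tilde\rho z^{m'-k})}{z^k+\tilde\rho z^{-k}},\qquad\tilde\rho=\frac{a-z^{-1}}{z-a}.
\]
Since $\tilde\rho\to\rho_i$, the limit is~\eqref{eq:green}.
\end{proof}

We also use the following standard facts.
\begin{itemize}
\item[(S1)] $D(Q\|P)$ is the supremum of $\E_Qf-\log\E_Pe^f$ over bounded measurable $f$, or equivalently over $Q$-integrable $f$. Divergence, and hence mutual information, is lower semicontinuous under weak convergence~\cite[Sec.~1.4]{dupuis}.
\item[(S2)] A vector $\xi$ with law $Q$ can be coupled to a vector $\xi'$ with the standard Gaussian law $\mathcal{N}$ so that $\|\xi-\xi'\|^2\le2D(Q\|\mathcal{N})$~\cite{talagrand}.
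\item[(S3)] If $\zeta\in\mathbb{R}^k$ is standard Gaussian, then $\|\zeta-\hat\zeta\|^2\ge k\exp(-2I(\zeta;\hat\zeta)/k)$ for every $\hat\zeta$~\cite[Ch.~10]{cover}.
\item[(S4)] The information density $\imath$ of jointly Gaussian vectors with mutual information $I$ satisfies $\E e^{u\imath}\le e^{(u+u^2)I}$ for $|u|\le1$.
\end{itemize}
To verify (S4), let $c_k$ be the canonical correlations. Then $I=-\frac12\sum_k\log(1-c_k^2)$ and $\E e^{u\imath}=e^{uI}\prod_k(1-u^2c_k^2)^{-1/2}$, and the bound follows from the convexity of $-\log(1-y)$.

\section{Lower Bound on the Penalty}
\begin{theorem}\label{th:converse}
Fix $\lambda>0$, $\alpha\ge0$, and $x>0$. There are numbers $\epsilon_H$ that depend only on $(\lambda,\alpha,x,H)$ and vanish as $H\to\infty$ such that the following holds for all $S,\mu,\SNR,H$, and $K$. Every sequence of $K$-particle filters for~\eqref{eq:model} with look-ahead $\ell=\lfloor\alpha L\rfloor$ satisfies
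\begin{equation}
\liminf_{L\to\infty}\frac{\Pi-\Pi^*}{d-1}\ge
\frac{\omega}{x(1+\eta)}\left(\left[\sqrt{\rho e^{-2\omega\alpha}(1-e^{-x})}-\sqrt\eta\,\right]^+\right)^2-\epsilon_H
\label{eq:converse}
\end{equation}
where $\eta=K^{2/(d-1)}-1$.
\end{theorem}

For causal filters and long sequences, the bound is positive for a suitable $x$ whenever $K<(1+\rho)^{(d-1)/2}$.

\begin{proof}
Pass to a subsequence on which $H(\Pi-\Pi^*)$ converges to its lower limit $\Lambda$. We may assume that $\Lambda<\infty$, and thus that $\hat q>0$ almost surely.

\emph{Step 1: The loss bounds a divergence.} Draw $\hat\Theta$ from the output paths with probabilities $w_k/\hat q$, and let $Q$ be the law of $(V,\hat\Theta,Y)$. For bounded $f$, Jensen's inequality and (F1) give
\[
\E_Qf-\E\log\frac{p(Y)}{\hat q}\le\log\E\left[\frac{\hat q}{p(Y)}e^{f(V,\hat\Theta,Y)}\right]=\log\E_Pe^f .
\]
By (S1), we obtain
\begin{equation}
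D(Q\|P)\le H(\Pi-\Pi^*).
\label{eq:elbo}
\end{equation}
For standard particle filters, this inequality is due to~\cite{naesseth}.

\emph{Step 2: Posterior increments anticipate the outputs.} Let $\tau=x/(2\omega)$, $m_b=\lfloor b\tau L\rfloor$, and $\mathcal{F}_b=(V,Y^{m_b+\ell})$. We use the blocks $b=2,\ldots,B$ with $B=\lfloor(H-\alpha)/\tau\rfloor$.

Under $P^0$ and given $(V,Y)$, the states form a Gauss-Markov chain. Let $\mathbf{B}_b$ be the coefficient and $\mathbf{A}_b$ the residual covariance of the regression of $\Theta_{m_b}$ on $\Theta_{m_{b-1}}$ in this chain. Both depend on $X^n$ only. Define the following functions of $V$, the path, and $Y$:
\[
\Gamma_b=\mathbf{A}_b^{-1/2}(\Theta_{m_b}-\mathbf{B}_b\Theta_{m_{b-1}}),\qquad
R_b=\Gamma_b-\E^0[\Gamma_b|\mathcal{F}_b],\qquad
\xi_b=\Gamma_b-\E^0[\Gamma_b|V,Y].
\]
Under $P^0$, the vector $\xi=(\xi_b)_b$ is standard Gaussian and independent of $(V,Y)$. The difference $R_b-\xi_b$ is a function of $(V,Y)$. Given $\mathcal{F}_b$, it is zero-mean Gaussian with covariance $\boldsymbol{\Sigma}_b=\Cov^0(\Gamma_b|\mathcal{F}_b)-\mathbf{I}$. We can thus write
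\begin{equation}
R_b=\boldsymbol{\Sigma}_b^{1/2}\zeta_b+\xi_b
\label{eq:R}
\end{equation}
where $\zeta_b$ does not depend on the path and, under $P^0$, is standard Gaussian and independent of $\mathcal{F}_b$. If $\boldsymbol{\Sigma}_b$ is singular, we complete $\zeta_b$ on its kernel with independent auxiliary Gaussian variables.

By Lemma~\ref{le:cov}, $\boldsymbol{\Sigma}_b$ converges in probability to a deterministic diagonal matrix. Its first $d-1$ entries have a common value $s_b$ that depends only on $(b,\lambda,\alpha,x,H)$. To evaluate it, let $t=b\tau$ and $u,u'\in\{t-\tau,t\}$. As $t\to\infty$ and $H-t\to\infty$, equation~\eqref{eq:green} gives, for $i<d$,
\[
\omega G^{(i)}_H(u,u')\to e^{-\omega|u-u'|},\qquad
\omega G^{(i)}_{t+\alpha}(u,u')\to e^{-\omega|u-u'|}+\rho e^{-\omega(2t+2\alpha-u-u')} .
\]
The regression coefficient therefore tends to $e^{-\omega\tau}$ and the residual variance to $(1-e^{-x})/\omega$. Conditioning on $\mathcal{F}_b$ rather than $(V,Y)$ increases this variance by $\rho e^{-2\omega\alpha}(1-e^{-x})^2/\omega$. Hence
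\begin{equation}
s_b\to s:=\rho e^{-2\omega\alpha}(1-e^{-x}).
\label{eq:s}
\end{equation}

\emph{Step 3: The filter cannot anticipate much.} Evaluate the same functions on $(V,\hat\Theta,Y)$. The identity~\eqref{eq:R} still holds, and $(V,Y)$ has the same law under $Q$ and $P$. By (F2), $R_b$ takes at most $K$ values given $(\mathcal{F}_b,U)$. Therefore
\begin{equation}
I(R_b;\zeta_b)\le\log K+I(\mathcal{F}_b,U;\zeta_b)=\log K+I(\mathcal{F}_b;\zeta_b)\le\log K+\Delta .
\label{eq:list}
\end{equation}
The last step holds because $(\mathcal{F}_b,\zeta_b)$ has a product law under $P^0$, and mutual information is the smallest divergence from a product law.

\emph{Step 4: The limit $L\to\infty$.} Let $\zeta=(\zeta_b)_b$. The laws of $(\xi,\zeta)$ under $P^0$ are tight, so they converge along a further subsequence to a product $\mathcal{N}\otimes\nu$. Each $\zeta_b$ is standard Gaussian under $\nu$. By Lemma~\ref{le:close}, the laws under $P$ have the same limit.

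The laws under $Q$ are also tight, by~\eqref{eq:elbo} and the bound $Q(\mathcal{A})\log(1/P(\mathcal{A}))\le D(Q\|P)+\log2$ for events $\mathcal{A}$. Let $Q^\infty$ be a subsequential limit. Its $\zeta$-marginal is $\nu$, and data processing and (S1) give
\[
D(Q^\infty\|\mathcal{N}\otimes\nu)\le\Lambda .
\]
We work under $Q^\infty$ from now on. Applying (S2) conditionally on $\zeta$ gives a standard Gaussian $\xi'$ that is independent of $\zeta$ and satisfies
\begin{equation}
\sum\nolimits_b\|\xi_b-\xi_b'\|^2\le2\Lambda .
\label{eq:transport}
\end{equation}
Now discard the last coordinate of every vector, which preserves~\eqref{eq:transport}. The limit of~\eqref{eq:R} is $R_b=\sqrt{s_b}\,\zeta_b+\xi_b$. By~\eqref{eq:list} and (S1), we have $I(R_b;\zeta_b)\le\log K$.

\emph{Step 5: Distortion.} For $c>0$, apply (S3) to the estimate $R_b/c$ and use the triangle inequality:
\[
c\sqrt{\frac{d-1}{1+\eta}}\le\|c\zeta_b-R_b\|\le\sqrt{(d-1)\left((c-\sqrt{s_b})^2+1\right)}+\|\xi_b-\xi_b'\| .
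\]
Choose $c=\sqrt{s_b}+1/\sqrt\eta$, or let $c\to\infty$ if $\eta=0$. The result is
\[
\|\xi_b-\xi_b'\|^2\ge(d-1)\psi(s_b),\qquad\psi(y)=\frac{([\sqrt y-\sqrt\eta\,]^+)^2}{1+\eta}.
\]
By~\eqref{eq:transport}, the left side of~\eqref{eq:converse} is at least $\sum_b\psi(s_b)/(2H)$. For every $\eta$, the function $\psi$ is nonnegative and $1$-Lipschitz, and $\psi(s)\le1$. Since $B/H\to1/\tau$, the limit~\eqref{eq:s} shows that this average is at least $\psi(s)/(2\tau)-\epsilon_H$, with $\epsilon_H$ independent of $\eta$. Finally, $1/(2\tau)=\omega/x$.
\end{proof}

\section{Achievable Rates}
\subsection{Linear Tracker and a Single Particle}
Let $g_i=2/(\omega_i+1)$ and $\mathbf{g}=\diag(g_i)$. The tracker uses the steady-state Kalman-Bucy gain~\cite{kalman}. It starts at $\bar\Theta_0=\bar\Theta_1=\Theta_0$ and computes
\begin{equation}
\bar\Theta_{m+1}=a\bar\Theta_m+\mathbf{g}\,\mathbf{C}_m^T(\tilde Y_m-\mathbf{C}_m\bar\Theta_m),\qquad
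\hat q=\prod_{m=1}^np(Y_m|\Theta_m=\bar\Theta_m).
\label{eq:tracker}
\end{equation}
Each step needs a matrix-vector product, an outer product, and the exponential of a $2S\times2S$ matrix, i.e., $\mathcal{O}(S^3)$ operations. This $\hat q$ is a probability density in $Y$, so again $\Pi\ge\Pi^*$.

The single particle is steered toward the tracker. Set $\hat\Theta_m=\Theta_m$ for $m\le0$ and
\begin{equation}
\hat\Theta_{m+1}=a\hat\Theta_m+u_m+\sigma W'_{m+1},\qquad
u_m=-\frac1L\diag(\omega_i-1)(\hat\Theta_m-\bar\Theta_m)
\label{eq:single}
\end{equation}
with new standard Gaussian vectors $W'_m$. The weight is $p(\hat\Theta,Y)$ divided by the density of the proposal~\eqref{eq:single}. This is a causal filter with $K=1$.

\begin{theorem}\label{th:tracker}
Let $\Pi_0=\sum_{i=1}^d(\omega_i-1)/2$. For all $S,\lambda,\mu,\SNR$, and $H$, the penalties $\Pi_{\mathrm{tr}}$ of~\eqref{eq:tracker} and $\Pi_1$ of~\eqref{eq:single} satisfy
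\begin{gather}
\left(1-\frac1H\right)\Pi_0\le\liminf_{L\to\infty}\Pi^*\le\limsup_{L\to\infty}\Pi_{\mathrm{tr}}\le\Pi_0\label{eq:true}\\
\limsup_{L\to\infty}\Pi_1\le\sum_{i=1}^d(2+\rho_i)\frac{\omega_i-1}{2}.\label{eq:one}
\end{gather}
\end{theorem}

The value $\Pi_0$ is the classical information rate of Gauss-Markov signals in white noise~\cite{duncan}. It serves as our benchmark.

\begin{proof}
\emph{Upper bounds.} Let $e_m=\Theta_m-\bar\Theta_m$ and $f_m=\hat\Theta_m-\bar\Theta_m$. Under $P$ we have
\begin{align*}
e_{m+1}&=(a\mathbf{I}-\mathbf{g}\mathbf{F}_m)e_m+\sigma W_{m+1}-\mathbf{g}\mathbf{C}_m^T\tilde Z_m+\mathcal{O}(L^{-3/2})\\
f_{m+1}&=(\mathbf{I}-\diag(\omega_i)/L)f_m-\mathbf{g}\mathbf{F}_me_m+\sigma W'_{m+1}-\mathbf{g}\mathbf{C}_m^T\tilde Z_m+\mathcal{O}(L^{-3/2}).
\end{align*}
The remainders are measured in $\|\cdot\|$. They come from~\eqref{eq:eps} and from linearizing the exponential, and they do not involve $e_m$ or $f_m$.

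The pair $(e_m,f_m)$ is independent of $(X_m,Z_m,W_{m+1},W'_{m+1})$. Moreover, $g_i\lambda_i=\omega_i-1$ and $g_i^2\lambda_i=2\rho_i$. By~\eqref{eq:F}, the second-moment matrix $\mathbf{M}_m$ of $(e_m,f_m)$ thus follows an Euler scheme with step $1/L$ and local error $\mathcal{O}(L^{-3/2})(1+|\mathbf{M}_m|)$. The underlying equation is the covariance equation of the $d$ independent pairs
\begin{align*}
\mathrm{d}e_i&=-\omega_ie_i\,\mathrm{d}t+\sqrt2\,\mathrm{d}\mathcal{W}_i-\sqrt{2\rho_i}\,\mathrm{d}\mathcal{W}''_i\\
\mathrm{d}f_i&=-\omega_if_i\,\mathrm{d}t-(\omega_i-1)e_i\,\mathrm{d}t+\sqrt2\,\mathrm{d}\mathcal{W}'_i-\sqrt{2\rho_i}\,\mathrm{d}\mathcal{W}''_i
\end{align*}
which start at zero and are driven by independent Wiener processes. Gronwall's inequality gives uniform convergence on $[0,H]$. Since $\omega_ig_i=1+\rho_i$, the stationary covariance of pair $i$ is $g_i\mathbf{I}$, and a covariance that starts at zero increases to this matrix. Up to terms that vanish uniformly in $m$, we therefore have
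\begin{equation}
\E e_{m,i}^2\le g_i,\qquad\E f_{m,i}^2\le g_i,\qquad\E(e_{m,i}-f_{m,i})^2\le2g_i .
\label{eq:mse}
\end{equation}

Hermitian matrices satisfy $|e^{j\mathbf{J}}-e^{j\mathbf{J}'}|\le|\mathbf{J}-\mathbf{J}'|$. If $(\Theta_m,\vartheta_m)$ is independent of $(X_m,Z_m)$, it follows that
\begin{equation}
\E\log\frac{p(Y_m|\Theta_m)}{p(Y_m|\vartheta_m)}
=\SNR\,\big\|e^{j\mathbf{J}(\Theta_m)}-e^{j\mathbf{J}(\vartheta_m)}\big\|^2
\le\sum_i\frac{\lambda_i}{2L}\E(\Theta_{m,i}-\vartheta_{m,i})^2 .
\label{eq:lip}
\end{equation}
The choice $\vartheta_m=\bar\Theta_m$ gives $\limsup\Pi_{\mathrm{tr}}\le\sum_i\lambda_ig_i/2=\Pi_0$. The choice $\vartheta_m=\hat\Theta_m$ shows that the channel densities contribute at most $2\Pi_0$ to $\limsup\Pi_1$.

The ratio of the proposal and prior densities contributes
\[
\frac1H\sum_{m=0}^{n-1}\frac{\|u_m-\varepsilon_{m+1}(\hat\Theta)\|^2}{2\sigma^2}.
\]
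The path $\hat\Theta$ has bounded second moments and increments of norm $\mathcal{O}(L^{-1/2})$, so~\eqref{eq:eps} gives $\|\varepsilon_{m+1}(\hat\Theta)\|=\mathcal{O}(L^{-3/2})$. By~\eqref{eq:mse}, the upper limit of this contribution is at most $\sum_i(\omega_i-1)^2g_i/4=\sum_i\rho_i(\omega_i-1)/2$. This proves~\eqref{eq:one}.

\emph{Lower bound.} Let $\imath^0=\log(p^0(Y|\Theta)/p^0(Y))$ and $I_V=\E^0[\imath^0|V]$. We have
\[
H\Pi^*=\E\,\imath^0+\E\log\frac{p(Y|\Theta)}{p^0(Y|\Theta)}-\E\log\frac{p(Y)}{p^0(Y)}\ge\E\,\imath^0-\Delta .
\]
Apply (S1) and (S4) to $-u\imath^0$ conditionally on $V$. This gives $\E\,\imath^0\ge(1-u)\E I_V-\Delta/u$, and we choose $u=L^{-1/2}$. Next,
\[
I_V=\frac12\sum_{m=1}^n\log\det\left(\mathbf{I}+\mathbf{F}_m\Cov^0(\Theta_m|V,Y^{m-1})\right).
\]
The covariance equals $a^2\Cov^0(\Theta_{m-1}|V,Y^{m-1})+(1-a^2)\mathbf{I}$. It is at most $\mathbf{I}$ and is independent of $\mathbf{F}_m$. Expanding the logarithm and using~\eqref{eq:F}, Lemma~\ref{le:cov}, and bounded convergence, we obtain
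\[
\E I_V\to\sum_i\frac{\lambda_i}{2}\int_0^HG_t^{(i)}(t,t)\,\mathrm{d}t
=\sum_i\frac{\omega_i-1}{2}\int_0^H\frac{1-e^{-2\omega_it}}{1+\rho_ie^{-2\omega_it}}\,\mathrm{d}t .
\]
The last integrand is at least $1-2e^{-2t}$, so the limit is at least $(H-1)\Pi_0$.
\end{proof}

\subsection{Bootstrap Filter}
Consider resampling times $0=m_0<\cdots<m_B=n$. In block $b$, the filter generates $K$ conditionally independent paths $\vartheta^{b,k}$ of length $m_b$. Each is obtained by selecting a path of block $b-1$ with probability proportional to its likelihood on that block, and extending it by~\eqref{eq:ar}. The first block starts from the known initial state. The estimate is $\hat q=\hat q_B$, where $\hat q_0=1$ and
\[
\hat q_b=\frac{\hat q_{b-1}}{K}\sum_kp\big(Y_{m_{b-1}+1}^{m_b}\big|\vartheta^{b,k}\big).
\]
Induction on $b$ gives
\begin{equation}
\E\left[\hat q_{b-1}f(\vartheta^{b,k})\,\middle|\,V,Y\right]=\int f(\theta^{m_b})\,p(\theta^{m_b},Y^{m_{b-1}})\,\mathrm{d}\theta^{m_b}
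\label{eq:unbiased}
\end{equation}
so (F1) holds. The filter is causal. Its accuracy depends on the information densities
\[
\imath_b(\theta^{m_b})=\log\frac{p(Y_{m_{b-1}+1}^n|\theta^{m_b})}{p(Y_{m_{b-1}+1}^n|Y^{m_{b-1}})} .
\]
The next lemma uses the truncation argument of~\cite{chatterjee}. A similar bound for the sampling error appears in~\cite{golowich}.

\begin{lemma}\label{le:bootstrap}
For all $A,\epsilon>0$ and real $t$, we have
\[
\Pr\left[\left|\frac{\hat q}{p(Y)}-1\right|>\epsilon\right]\le\sum_{b=1}^B\left(\frac1A+\frac{\sqrt{Ae^t/K}+2\Pr[\imath_b(\Theta^{m_b})>t]}{\epsilon}\right).
\]
\end{lemma}
\begin{proof}
Let $N_{b,k}=\hat q_{b-1}e^{\imath_b(\vartheta^{b,k})}/p(Y^{m_{b-1}})$, $M_b=\sum_kN_{b,k}/K$, and $M_0=1$. Then $M_B=\hat q/p(Y)$. Given $(V,Y)$ and the earlier blocks, the $N_{b,k}$ are independent with mean $M_{b-1}$.

By Markov's inequality, the event $\mathcal{A}_b=\{\hat q_{b-1}\le A\,p(Y^{m_{b-1}})\}$ fails with probability at most $1/A$. Split $N_{b,k}$ into two parts according to whether $\imath_b\le t$. On $\mathcal{A}_b$ the first part is at most $Ae^t$, so its average over $k$ has conditional variance at most $Ae^tM_{b-1}/K$. By~\eqref{eq:unbiased}, the second part has mean $\Pr[\imath_b(\Theta^{m_b})>t]$. Since $\E M_{b-1}=1$, we obtain
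\[
\E\left[1_{\mathcal{A}_b}|M_b-M_{b-1}|\right]\le\sqrt{Ae^t/K}+2\Pr[\imath_b(\Theta^{m_b})>t].
\]
Sum over $b$ and apply Markov's inequality.
\end{proof}

\begin{theorem}\label{th:bootstrap}
Fix $\lambda,\delta>0$. There is a $\tau>0$ such that, for all $\mu,\SNR$, and $H$, the bootstrap filter with $m_b=\lfloor b\tau L\rfloor$ and $K=\lceil(1+\rho)^{2S^2(1+\delta)}\rceil$ satisfies
\[
\lim_{S\to\infty}\limsup_{L\to\infty}\,(\Pi-\Pi^*)=0 .
\]
\end{theorem}
\begin{proof}
Let $I_0=(d/2)\log(1+\rho)$. Choose an integer $1/\tau$ so large that $2\tau\lambda d\le\delta I_0/8$. Neither $\tau$ nor $B=H/\tau$ depends on $S$.

\emph{Typical behavior.} Let $\imath_b^0$ be the analog of $\imath_b(\Theta^{m_b})$ for $P^0$. Its mean under $P^0$ given $V$ is
\[
I^0\big(\Theta^{m_b};Y_{m_{b-1}+1}^{m_b}\big|Y^{m_{b-1}}\big)+I^0\big(\Theta_{m_b};Y_{m_b+1}^n\big|Y^{m_b}\big).
\]
The first term is at most the sum of $\tr(\mathbf{F}_m)/2$ over the block. This sum converges in probability to $\tau\sum_i\lambda_i/2\le2\tau\lambda d$. With $u=b\tau$, Lemma~\ref{le:cov} shows that the second term converges in probability to
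\[
\frac12\sum_i\log\frac{G_u^{(i)}(u,u)}{G_H^{(i)}(u,u)}
=\frac12\sum_i\log\frac{(1+\rho_i)(1+\rho_ie^{-2\omega_iH})}{(1+\rho_ie^{-2\omega_iu})(1+\rho_ie^{-2\omega_i(H-u)})}\le I_0+1 .
\]
For large $S$, the mean is thus at most $(1+\delta/4)I_0$ with probability tending to one as $L\to\infty$.

Fact (S4) and the Chernoff bound now give $\limsup_LP^0[\imath_b^0>(1+\delta/3)I_0]\le e^{-c_1d}$ with $c_1>0$ independent of $S$. The quantity $e^{\imath_b}$ is a ratio of products of marginal densities, so $\imath_b-\imath_b^0\to0$ in probability by Lemma~\ref{le:close}. Hence $\limsup_LP[\imath_b>t]\le e^{-c_1d}$ for $t=(1+\delta/2)I_0$. Lemma~\ref{le:bootstrap} with $A=e^{\delta I_0/4}$ gives a constant $c_2>0$ such that, for large $S$,
\begin{equation}
\limsup_{L\to\infty}\Pr\left[\hat q<(1-e^{-c_2d})\,p(Y)\right]\le e^{-c_2d}.
\label{eq:typical}
\end{equation}

\emph{Exceptional event.} Let $\vartheta_m$ be the state proposed for particle $1$ at time $m$, and let $D_m=(e^{j\mathbf{J}(\Theta_m)}-e^{j\mathbf{J}(\vartheta_m)})X_m$. Keeping only particle $1$ in each factor of $\hat q$ gives
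\begin{equation}
\log\frac{p(Y)}{\hat q}\le\log\frac{p(Y)}{p(Y|\Theta)}+B\log K+\sum_m|D_m|^2+2\sum_m\operatorname{Re}(Z_m^\dagger D_m).
\label{eq:tail}
\end{equation}
The first term on the right exceeds $y$ with probability at most $e^{-y}$.

The recursion~\eqref{eq:ar} is linear. The state $\vartheta_m$ is therefore the response to the initial state plus, for each block, the response to one of $K$ innovation sequences. Each of these at most $KB+1$ responses is zero-mean Gaussian with covariance at most $\mathbf{I}$. Bounding the selected responses by the largest ones gives $\E|\vartheta_m|^4\le C(d+\log K)^2$, where $C$ depends only on $B$.

Since $(\Theta_m,\vartheta_m)$ is independent of $X_m$, it follows that $L^2\,\E|D_m|^4$ is bounded by a polynomial in $d$. The last sum in~\eqref{eq:tail} is a martingale. Thus $\|[\log(p(Y)/\hat q)]^+\|$ is bounded by a polynomial in $d$, uniformly in $L$. The Cauchy-Schwarz inequality and~\eqref{eq:typical} give
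\[
\limsup_{L\to\infty}H(\Pi-\Pi^*)\le-\log(1-e^{-c_2d})+\mathrm{poly}(d)\,e^{-c_2d/2}
\]
and the right side vanishes as $S\to\infty$.
\end{proof}

\subsection{Many Spatial Modes}
\begin{corollary*}
Fix $\lambda>0$, $\mu$, $\SNR$, and $\delta\in(0,1)$, and let $K$ depend on $S$. Consider $\Pi/\Pi^*$ for the model~\eqref{eq:model} as $L\to\infty$, then $S\to\infty$, and then $H\to\infty$.
\begin{enumerate}
\item If $K\le(1+\rho)^{2S^2(1-\delta)}$, the lower limit exceeds $1$ for all causal filters. If $K=\lceil(1+\rho)^{2S^2(1+\delta)}\rceil$, a bootstrap filter has limit $1$.
\item If $\log K=o(S^2)$, the lower limit is at least $2+\rho$ for all causal filters. The single particle~\eqref{eq:single} has limit $2+\rho$.
\item If $\log K=o(S^2)$ and the look-ahead is $\lfloor\alpha L\rfloor$, the lower limit is at least $1+(1+\rho)e^{-2\omega\alpha}$.
\item The tracker~\eqref{eq:tracker} has limit $1$.
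\end{enumerate}
\end{corollary*}
\begin{proof}
The value $\omega_d$ grows only linearly in $S$, so~\eqref{eq:true} gives $\Pi^*/d\to(\omega-1)/2$. In the first half of claim 1 we have $\limsup_S\eta<\rho$, and we apply Theorem~\ref{th:converse} with a large $x$. If $\log K=o(S^2)$, then $\eta\to0$. Letting $x\to0$ after the other limits turns the right side of~\eqref{eq:converse} into $\omega\rho e^{-2\omega\alpha}$, and $2\omega\rho/(\omega-1)=1+\rho$. The upper bounds follow from Theorems~\ref{th:tracker} and~\ref{th:bootstrap}.
\end{proof}

\section{Numerical Results}
We evaluate the limiting formulas for the 1000-km link of~\cite[Table~I]{gksdm} at its best launch power of $-8$ dBm per channel, and we set $\kappa=1$. Equation~\eqref{eq:physical} gives $L\approx409$ and $r[0]\approx3.57\cdot10^{-4}$. With $\SNR\approx537$, we obtain $\lambda\approx157$ and $\rho\approx0.89$. For $S=2$, the gap $\Pi_0/(2SL)$ corresponds to 0.15 bits/s/Hz/channel.

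Table~\ref{tab:particles} keeps $\lambda=157$ and varies $S$. The second column is the number of particles below which Theorem~\ref{th:converse} forces a loss for causal filters. The third column is the lower bound on $(\Pi-\Pi^*)/\Pi^*$ for $K=10^4$. The threshold is small for $S=2$ and already exceeds $10^8$ for $S=4$. These entries are values of the limits $L,H\to\infty$. They are not simulation results or bounds at $L=409$.

\begin{table}[h]\centering
\caption{Limiting bounds for causal particle filters with $\lambda=157$}
\label{tab:particles}
\begin{tabular}{cccc}
\hline
$S$ & $(1+\rho)^{(d-1)/2}$ & \textbf{Excess penalty for} $K=10^4$ & $x$ \textbf{in}~\eqref{eq:converse}\\
\hline
2 & $120$ & -- & --\\
3 & $7.1\cdot10^{4}$ & $\ge0.2\%$ & 3\\
4 & $5.4\cdot10^{8}$ & $\ge6\%$ & 2\\
7 & $1.1\cdot10^{27}$ & $\ge33\%$ & 1\\
19 & $1.0\cdot10^{200}$ & $\ge93\%$ & 0.5\\
\hline
\end{tabular}
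\end{table}

\section{Conclusions}
We determined the exponential growth rate of the number of particles that causal, properly weighted filters need for the SDM-CRAN model at large dispersion. Better proposals and resampling rules cannot improve on the exponent of a bootstrap filter. For strong rotations and many modes, about $2^{2S^2}$ particles are required, and $e^{o(S^2)}$ particles nearly triple the gap to $\log(1+\SNR)$ at best. Calculations for many modes must therefore use look-ahead on the scale of the tracking time $L/\omega$, as twisted filters can~\cite{whiteley}, or leave the class (F1)--(F2), as the linear tracker does.

We have not shown that~\eqref{eq:converse} is tight between the two extremes. It also remains open to obtain bounds at finite dispersion, and for outputs generated by the propagation equations rather than the CRAN model.

\end{document}
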